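# How Good Is a Fixed Annotation Set? The Price of Determinism for Precision Curves with Stationary Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The precision curve of a ranked list with $N$ items is usually estimated from a small set of human annotations. The PAULA method of Sabharwal and Sedghi fixes this set in advance, without randomness, and reads $O(\log N)$ windows of $\Delta$ consecutive items. We determine how small such a set can be when the labels follow a monotone trend with unknown stationary noise, and averages over at least $\Delta$ consecutive ranks stay close to their expectations. For any sufficiently small fixed additive error and $\log^7N\le\Delta\le N$, the answer is $\Theta(\log N\log\Delta)$. In this model, PAULA's dependence on $\Delta$ can therefore be improved exponentially, and no further. With no condition on windows, a fixed set needs $\Theta(\log^2N)$ annotations, while a random set needs only $O(\log N\log\log N)$. The lower bound applies to every estimator, even when the noise is Gaussian and the list is weakly monotone with high probability.

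## 1 INTRODUCTION

Precision-recall curves tell the user of an automatically built resource how far down its ranking the items can be trusted. They are computed from the *precision function* $p(r)$, the fraction of correct items among the top $r$. For a massive resource, only a tiny part of the list can be annotated.

Sabharwal and Sedghi (2017) gave two logarithmic methods for choosing that part. Their stratified sampler draws $O(\log N\log\log N)$ items at random. Their main method, PAULA, reads $O(\log N)$ geometrically spaced windows of $\Delta$ items. Its ranks form a *fixed design*, which can be published once and used on any list of the same length. With $\Delta$ regarded as a constant, the deterministic method is the cheaper one.

PAULA's guarantee rests on a strong monotonicity assumption that leaves almost no room for noise (Proposition 1). We ask what fixed designs can achieve when noise is present. Our labels depend on a non-increasing trend and an arbitrary stationary process, so errors at different ranks may be correlated. The parameter $\Delta$ is the length beyond which window averages are reliable. This stochastic model replaces strong monotonicity, so our results do not contradict PAULA's theorem.

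For a sufficiently small fixed error, we obtain the following annotation counts.

| Window length | Full windows, as in PAULA | Best fixed design | Random design |
|---|---|---|---|
| $\log^7N\le\Delta\le N$ | $O(\Delta\log N)$ | $\Theta(\log N\log\Delta)$ | $O(\log N+\log\Delta\log\log\Delta)$ |
| $\Delta=\lceil\log^7N\rceil$ | $O(\log^8N)$ | $\Theta(\log N\log\log N)$ | $O(\log N)$ |
| no window condition | $O(N)$ | $\Theta(\log^2N)$ | $O(\log N\log\log N)$ |

The fixed-design column is our main contribution (Theorems 1 and 2). In the second row, the two rates of Sabharwal and Sedghi reappear with their roles exchanged: the deterministic method pays the factor $\log\log N$. When $\Delta=N^{\Omega(1)}$, our bounds also determine the dependence on the error $\epsilon$ up to a factor $O(\log^4(1/\epsilon))$, throughout the range of Theorem 1.

The idea behind the lower bound is that any set of far fewer than $\log\Delta$ ranks resonates with many frequencies. Noise built from those frequencies averages out over every window, yet on the annotated ranks it looks like a change in the trend. The upper bound thins PAULA's windows so that each frequency has little resonance *summed over all scales*. One factor of $\log\Delta$ then pays for the whole curve.

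### 1.1 RELATED WORK

The closest work is that of Sabharwal and Sedghi (2017), whose geometric spacing and windows we retain. They prove no lower bound for fixed designs.

Sabharwal and Xue (2018) give AdaStrat, which needs only $O(\log\log N)$ precision queries under monotonicity when precision is bounded below. It is both adaptive and randomized, so it does not yield a fixed design.

Cochran (1946) compares systematic and random sampling of serially correlated populations. Bickel and Herzberg (1979) study designs that are robust to autocorrelation. Rabhi and Wiens (2016) find least favorable spectral densities for linear prediction and optimize designs numerically. We seek rates for a whole curve, over all designs and all estimators, and know of no earlier result of this kind.

Erdős and Rényi (1957) and Montgomery (1994) bound from above and below how uniformly small an exponential sum with few terms can be; see also Andersson (2008). Our Lemma 1 adapts the powering argument used in that area and in the rank bound of Alon (2009).

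Jones et al. (1999) use Fourier estimates for sparse random sets to prove ergodic theorems. Our upper bound uses estimates of the same type, together with the Rademacher–Menshov dyadic decomposition and the monotone median estimator of Robertson and Waltman (1968).

## 2 PRELIMINARIES

The labels are $v_1,\dots,v_N\in\{0,1\}$, and $p(r)=\frac1r\sum_{i\le r}v_i$. An estimate $\hat p$ is **$\epsilon$-accurate** if $|\hat p(r)-p(r)|\le\epsilon$ for all $r\in[N]$. When $p$ is bounded below by a constant, this is equivalent to multiplicative approximation after rescaling $\epsilon$.

We write $\log$ for $\log_2$ and set $L=\lceil\log N\rceil$. The letters $c,C$ denote positive absolute constants. For a finitely supported $w:\mathbb Z\to\mathbb R$, let $\hat w(\theta)=\sum_r w(r)\chi(r\theta)$, where $\chi(x)=\exp(2\pi\sqrt{-1}\,x)$ and $\theta\in\mathbb T=\mathbb R/\mathbb Z$.

### 2.1 MONOTONICITY AND NOISE

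Let $p_\Delta(r)$ be the mean of the $\Delta$ labels ending at rank $r$. Sabharwal and Sedghi impose two conditions for all $r_1\ge\tilde r$ and $r_2\ge r_1+m$, where $\tilde r,m\ge\Delta$.

- *Weak monotonicity:* $p(r_1)\ge p(r_2)$.
- *Strong monotonicity:* the mean label on $(r_1,r_2]$ is at most $p_\Delta(r_1)$ and at least $p_\Delta(r_2)$.

We read the middle term of their Definition 3 as a mean of labels, since that is how it is used to bound the number of correct items.

**Proposition 1.** *Under strong monotonicity, all ranks $r\ge\tilde r$ with $0<p_\Delta(r)<1$ lie in one interval of length $\Delta(2m+1)$.*

For constant $\Delta$ and $m$, all but a bounded number of windows beyond $\tilde r$ must thus be entirely correct or entirely incorrect. All proofs are in the Appendix.

### 2.2 SETUP AND ASSUMPTIONS

We let the labels be random, write $q_i=\mathbb E v_i$, and assume the following.

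**B.1 (Monotone trend, stationary noise).** There are numbers $1\ge a_1\ge\dots\ge a_N\ge0$, a non-decreasing 1-Lipschitz function $F:\mathbb R\to[0,1]$, and a strictly stationary real process $(X_i)_{i\in\mathbb Z}$. Given $X$, the labels are independent and
$$\Pr[v_i=1\mid X]=F(a_i+X_i).$$

**B.2 (Reliable windows).** With probability at least $0.99$, every interval $J\subseteq(\Delta,N]$ of at least $\Delta$ ranks satisfies
$$\Big|\sum_{i\in J}(v_i-q_i)\Big|\le\frac{\epsilon}{200}\,|J|.$$

Under B.1, $q$ is non-increasing. The model includes independent labels with any non-increasing probabilities, for which B.2 holds once $\Delta\ge C\epsilon^{-2}\log N$. It also includes logistic regression with a stationary random effect. For $\Delta=N$, B.2 is vacuous.

**Definition 1.** *A fixed design consists of a set $S\subseteq[N]$, depending only on $(N,\Delta,\epsilon)$, and a possibly randomized estimator that sees the labels on $S$. Let $Q(N,\Delta,\epsilon)$ be the least $|S|$ for a fixed design that is $\epsilon$-accurate with probability at least $2/3$ under every law satisfying B.1 and B.2.*

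Some restriction on dependence is needed for the question to be meaningful. Otherwise one fair coin could decide all labels on $S$ and another all labels off $S$. For $\Delta=N$ and $\epsilon<1/4$, this would force $|S|>N/2$.

## 3 PRECISION NEEDS $\Omega(\log N\log\Delta)$ ANNOTATIONS

Let $\mathcal F_B$ be the set of probability densities on $\mathbb T$ bounded by $B$. A Gaussian process with spectral density in $\mathcal F_B$ averages out over windows much longer than $B$. We show that it can still have a large effect on any small set of ranks.

For integers $n,k\ge1$, put
$$D=\binom{n+k}{k},\qquad \sigma^2=\frac{k}{2e(n+k)}.$$

**Lemma 1.** *Let $B\ge2D$. If $u:\mathbb Z\to\mathbb R$ has at most $n$ nonzero values and $\sum_i u(i)=1$, then some $f\in\mathcal F_B$ satisfies $\int|\hat u|^2f\ge\sigma^2$.*

This defeats one weighted average. An estimator may, however, be nonlinear, and may use labels from other scales to learn the noise and subtract it. The next lemma handles both possibilities. For even $R$, define the tent function
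$$\varphi(i)=\Big(1-\frac{|i-3R/2|}{R/2}\Big)_+ .$$

**Lemma 2.** *Let $B\ge2D$, and let $S\subseteq[N]$ contain at most $n$ ranks of $(R,2R]$. There is a centered stationary Gaussian process $X$ with spectral density in $\mathcal F_B$ such that, for every $h>0$, the vectors $(X_i)_{i\in S}$ and $(X_i+h\varphi(i))_{i\in S}$ have total variation distance at most $0.4h/\sigma$.*

Adding a tent of height $\Theta(\epsilon)$ to a decreasing trend, we obtain:

**Theorem 1 (Lower Bound).** *There is an absolute $\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $\Delta\le N$, and suppose that $m=\min\{\Delta,\lfloor\sqrt N\rfloor\}$ is at least $(L/\epsilon)^6$. Every fixed design meeting the requirement of Definition 1 annotates at least*
$$\frac{c\,\log\Delta}{\epsilon^2\log(1/\epsilon)}$$
*ranks in $(R,2R]$, for each power of two $R\in[m,N/2]$. Consequently,*
$$Q(N,\Delta,\epsilon)=\Omega\Big(\frac{\log N\,\log\Delta}{\epsilon^2\log(1/\epsilon)}\Big).$$
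*The bound holds even if the estimator is told $F$ and the law of $X$. It uses only logistic $F$, Gaussian $X$, and lists that, with probability at least $0.99$, are weakly monotone with gap $m$ and have precision at least $0.49$ from rank $m$ on.*

Because the bound holds scale by scale, it is unaffected if the first $\sqrt N$ labels are supplied for free.

## 4 PRECISION WITH $O(\log N\log\Delta)$ ANNOTATIONS

We now match this bound for fixed $\epsilon$ and $\Delta\ge\log^7N$. We first give an estimator that tolerates some badly sampled scales, and then choose ranks that make such scales rare.

### 4.1 SCALES AND WINDOWS

Let $b$ be the integer for which $\eta=2^{-b}$ lies in $[\epsilon/200,\epsilon/100)$, and let $M=2^b$. We annotate the first $M$ ranks and may assume $N>M$.

For $b\le j<L$, *scale $j$* is the interval $(2^j,2^{j+1}]$. Divide it into $M$ equal *cells*, discarding those not contained in $[N]$. The *window* of a cell consists of its first $\min\{\Delta,2^{j-b}\}$ ranks. A scale is *long* if $2^{j-b}>\Delta$ and $j<L-1$. The other scales, at most $\log\Delta+2$ in number, are *exceptional*.

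We annotate a multiset of $\rho$ ranks in each window and write $\lambda=M\rho$. For cell $\ell$ of scale $j$, let $y_{j,\ell}$ be the mean label on this multiset. Let $w_{j,\ell}$ be the empirical distribution of the multiset minus the uniform distribution on the window. For discarded cells, set $w_{j,\ell}=0$. Define
$$W_j(t)=\frac1M\sum_{\ell\le t}y_{j,\ell},\qquad A_j(\xi)=\max_{t\le M}\Big|\frac1M\sum_{\ell\le t}\langle w_{j,\ell},\xi\rangle\Big|.$$
Thus $A_j(v)$ is the error caused by thinning the windows of scale $j$. The scale is **bad** if $A_j(v)>3\eta$, and **good** otherwise.

### 4.2 TOLERATING BAD SCALES

**Algorithm 1** Precision from Thinned Windows

> **input** $N,\Delta,\epsilon$, and a multiset of ranks in each window
>
> 1. Annotate the first $M$ ranks and the multisets. Compute all $W_j(t)$.
> 2. For each long scale $j$, with $s,s'$ ranging over long scales, set
> $$\hat\mu_j=\min_{s\le j}\ \max_{s'\ge j}\ \operatorname{median}\big(W_s(M),\dots,W_{s'}(M)\big).$$
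> 3. Call $j$ *flat* if $j-1,j,j+1$ are long and $\hat\mu_{j-1}-\hat\mu_{j+1}\le13\eta$. Set $\hat Y_j(t)=t\hat\mu_j/M$ if $j$ is flat, and $\hat Y_j(t)=W_j(t)$ otherwise.
> 4. For $r\le M$, set $\hat p(r)=p(r)$. For $r$ in scale $j$, let $t$ count the cells of that scale contained in $[r]$, and set
> $$\hat p(r)=\frac1r\Big(\sum_{i\le M}v_i+\sum_{b\le s<j}2^s\hat Y_s(M)+2^j\hat Y_j(t)\Big).$$
>
> **output** $\hat p$

For the analysis, let $\mu_j$ be the mean of $q$ on scale $j$. Partition the long scales into maximal *runs* on which $\lfloor\mu_j/\eta\rfloor$ is constant. The first and last scales of each run are *anchors*. There are at most $2M+2$ anchors. They are determined by $q$, and the algorithm need not know them.

**Lemma 3.** *Suppose that $q$ is non-increasing and the event in B.2 occurs. Algorithm 1 is $65\eta$-accurate provided that:*

*(i) every exceptional scale is good; and*

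*(ii) in every interval of long scales having an anchor as an endpoint, fewer than half of the scales are bad.*

### 4.3 CHOOSING THE RANKS

Let $\mathcal P$ be the family of sets of scales that are unions of at most $2M+2$ intervals, and put
$$H=\log(2\Delta)+\min\{L,\,M\log L\}.$$
Since $|\mathcal P|\le\min\{2^L,(L+1)^{4M+4}\}$, we have $\log|\mathcal P|=O(H)$.

For each dyadic interval $I\subseteq[M]$, let $w_{j,I}=\frac1M\sum_{\ell\in I}w_{j,\ell}$. The *resonance* of scale $j$ at frequency $\theta$ is
$$Z_j(\theta)=\sum_I|\hat w_{j,I}(\theta)|^2 .$$

**Lemma 4.** *For every $\rho\ge1$, the multisets can be chosen so that, for all $\theta\in\mathbb T$ and $P\in\mathcal P$,*
$$\sum_{j\in P}Z_j(\theta)\le\frac{Cb^2(|P|+H)}{\lambda}.$$

The important feature is that $|P|$ and $H$ are added. Bounding each scale separately would multiply them. The condition involves no labels, so one choice of multisets serves every law.

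**Lemma 5.** *For these multisets, every law satisfying B.1, and every $P\in\mathcal P$, the expected number of bad scales in $P$ is at most $Cb^3(|P|+H)/(\lambda\eta^2)$.*

Applying Lemma 5 to neighborhoods of the anchors verifies the conditions of Lemma 3 and gives:

**Theorem 2 (Thinned Windows).** *Let $N\ge4$, $2\le\Delta\le N$ and $0<\epsilon\le1/2$. There is a fixed design with*
$$O\Big(\frac{\log^3(1/\epsilon)}{\epsilon^2}\,\log N\,\Big(\log\Delta+\min\Big\{\log N,\frac{\log\log N}{\epsilon}\Big\}\Big)\Big)$$
*annotations that is $\epsilon$-accurate with probability at least $0.9$ under every law satisfying B.1 and B.2.*

Theorems 1 and 2 together determine the rate.

**Corollary 1.** *For fixed $\epsilon\le\epsilon_0$, large $N$ and $\log^7N\le\Delta\le N$, we have $Q(N,\Delta,\epsilon)=\Theta(\log N\log\Delta)$. Under B.1 alone, the optimal size is $\Theta(\log^2N)$.*

### 4.4 COMPARISON WITH STRATIFIED SAMPLING

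Drawing the multisets afresh, independently of the list, gives a stratified sampler in the spirit of Sabharwal and Sedghi. The noise can then no longer be tuned to the annotated ranks.

**Proposition 2.** *Under B.1 and B.2, Algorithm 1 with freshly drawn multisets is $\epsilon$-accurate with probability at least $0.9$ using $O\big(\epsilon^{-2}(\log N\log(1/\epsilon)+\log\Delta\log\log(4\Delta))\big)$ annotations.*

Very little randomness is needed to obtain the saving.

**Corollary 2.** *Fix $\epsilon\le\epsilon_0$ and assume B.1 alone. For a non-adaptive method to be $\epsilon$-accurate with probability at least $2/3$ using $O(\log N\log\log N)$ annotations, $\Theta(\log\log N)$ random bits are necessary and sufficient.*

## 5 CONCLUSION

Under a monotone trend with stationary noise and reliable windows of length $\Delta\ge\log^7N$, a fixed design needs $\Theta(\log\Delta)$ annotations per doubling of the rank at small fixed error. This is exponentially less than reading the windows, but asymptotically more than random sampling needs.

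The results are asymptotic. We have not optimized constants, and the design of Theorem 2 is obtained by the probabilistic method. We leave open the exact dependence on $\epsilon$, where the gap between our bounds is largest for small $\Delta$, and the cost of deterministic methods that choose ranks adaptively.

## APPENDIX: PROOFS

Besides Hoeffding's inequality, including its maximal form, we use four standard facts.

- **Herglotz's theorem.** For a stationary real sequence $\xi$ with $\mathbb E\xi_0^2<\infty$, there is a measure $\nu$ on $\mathbb T$ of mass $\mathbb E\xi_0^2$ such that $\mathbb E\langle w,\xi\rangle^2=\int|\hat w|^2d\nu$ for every finitely supported $w$.
- **Bernstein's inequality.** A real trigonometric polynomial $T$ of degree at most $d$ satisfies $\|T'\|_\infty\le2\pi d\|T\|_\infty$. Hence $\|T\|_\infty$ is at most twice the maximum of $|T|$ on $8d$ equally spaced points.
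- **Gaussian concentration.** A $K$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2\exp(-t^2/(2K^2))$.
- **Minimax theorem (Sion, 1958).** If $\mathcal F$ is compact and convex, $\mathcal W$ is convex, and $\Phi(f,w)$ is continuous and concave in $f$ and continuous and convex in $w$, then $\max_f\inf_w\Phi=\inf_w\max_f\Phi$.

### A.1 Proof of Proposition 1

Suppose $r'\ge r+2m+1$ and $p_\Delta(r')=p_\Delta(r)=x$. Both $p_\Delta(r+m)$ and $p_\Delta(r+m+1)$ lie between these two values, so they equal $x$. The mean labels on $(r,r+m]$ and $(r,r+m+1]$ then equal $x$ as well. Subtracting the two sums gives $x=v_{r+m+1}\in\{0,1\}$.

A value of $p_\Delta$ in $(0,1)$ therefore drops by at least $1/\Delta$ over any step of length at least $2m+1$. Two ranks with such values at distance at least $\Delta(2m+1)$ could be joined by $\Delta$ such steps, with all intermediate values in $(0,1)$. The total drop would be at least 1, which is impossible. ∎

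### A.2 Proof of Lemma 1

Let $U=\max|\hat u|\ge\hat u(0)=1$. Each frequency of $\hat u^k$ is the sum of a multiset of $k$ support points, so there are at most $D$ frequencies. Cauchy–Schwarz and Parseval give $U^{2k}\le D\int|\hat u|^{2k}$.

Let $E=\{\theta:|\hat u(\theta)|^2\ge U^2D^{-1/k}/2\}$. Splitting the integral over $E$ and its complement gives
$$\frac{U^{2k}}D\le U^{2k}|E|+\frac{2^{-k}U^{2k}}{D},$$
so $|E|\ge1/(2D)$. The density $f=\mathbf 1_E/|E|$ thus lies in $\mathcal F_B$. Since $D\le(e(n+k)/k)^k$, it satisfies $\int|\hat u|^2f\ge D^{-1/k}/2\ge\sigma^2$. ∎

### A.3 Proof of Lemma 2

If $\varphi$ vanishes on $S$, take independent standard Gaussians. Otherwise let $\mathcal W=\{w\in\mathbb R^S:\langle w,\varphi\rangle=1\}$.

Fix $w\in\mathcal W$. The pointwise product $u=w\varphi$ satisfies the hypotheses of Lemma 1; let $f$ be the resulting density. We have $\hat u=\hat w*\hat\varphi$. Moreover, $K=|\hat\varphi|$ is a Fejér kernel, and so is an even probability density. Jensen's inequality gives $|\hat u|^2\le|\hat w|^2*K$, whence
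$$\sigma^2\le\int(|\hat w|^2*K)\,f=\int|\hat w|^2\,(f*K).$$
As $f*K\in\mathcal F_B$, this shows that $\inf_{w\in\mathcal W}\max_{f\in\mathcal F_B}\int|\hat w|^2f\ge\sigma^2$.

The set $\mathcal F_B$ is convex and weak-* compact in $L^\infty$. The integral is linear and weak-* continuous in $f$, and convex and continuous in $w$. By the minimax theorem, a single $f$ works for all $w\in\mathcal W$. We may take it to be even, because $|\hat w|^2$ is even.

Let $X$ be the centered stationary Gaussian process with this spectral density, and let $\Sigma$ be its covariance matrix on $S$. By homogeneity, $w^\top\Sigma w\ge\sigma^2\langle w,\varphi\rangle^2$ for all $w\in\mathbb R^S$. Thus $\Sigma-\sigma^2\varphi_S\varphi_S^\top$ is positive semidefinite.

It follows that $X_S$ has the law of $\sigma G\varphi_S+G'$, where $G$ is standard normal and $G'$ is an independent Gaussian vector. Adding $h\varphi_S$ amounts to shifting $G$ by $h/\sigma$. This changes the law by at most $h/(\sigma\sqrt{2\pi})\le0.4h/\sigma$ in total variation. ∎

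### A.4 Proof of Theorem 1

We take $\epsilon_0$ sufficiently small throughout.

**Parameters.** Set $B=m^{1/3}\ge(L/\epsilon)^2$, and let $k$ be the largest integer with $2\epsilon^{-2k}\le B$. Then $k\ge1$. Since $\log m=\Omega(\log\Delta)$, we also have $k=\Omega(\log\Delta/\log(1/\epsilon))$. Put
$$h=240\epsilon,\qquad c_1=\frac1{16e\cdot240^2},\qquad n=\lfloor c_1k/\epsilon^2\rfloor .$$
For $\epsilon^2\le c_1$, we have $n\ge1$ and $e(n+k)/k\le2ec_1/\epsilon^2\le\epsilon^{-2}$. Hence $2D\le B$ and $\sigma\ge2h$.

Suppose that $S$ has at most $n$ ranks in $(R,2R]$. Take $X$ from Lemma 2, and let $F(x)=1/(1+e^{-x})$.

**Two trends.** For $z\in\{0,1\}$, define
$$a_i^z=\frac13\Big(1-\frac{\log i}{L}\Big)+\Big[\frac13\min\{1,(2-i/R)_+\}+zh\varphi(i)\Big].$$
The bracket is non-increasing in $i$, since $2h/R\le1/(3R)$. Both trends lie in $[0,1]$, so both laws satisfy B.1.

We have $q_i=g(a_i^z)$, where $g(a)=\mathbb EF(a+X_0)$ and $X_0$ is standard normal. Here $g(0)=1/2$, and on $[0,1]$,
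$$g'(a)\ge\Pr[|X_0|\le1]\,F'(2)>1/15.\tag{1}$$

**Windows are reliable.** Let $J\subseteq[N]$ be an interval with $|J|\ge m$, and put $\zeta^2=8B\ln(400N^2)/m$. The covariance matrix of $X_J$ has operator norm at most $B$. The mean of $F(a_i^z+X_i)$ on $J$ is therefore a $\sqrt{B/|J|}$-Lipschitz function of a standard Gaussian vector.

Apply Gaussian concentration to this mean, and Hoeffding's inequality to the labels given $X$, each with deviation $\zeta/2$. This gives
$$\Pr\Big[\Big|\sum_{i\in J}(v_i-q_i)\Big|>\zeta|J|\Big]\le4e^{-\zeta^2m/(8B)}=\frac1{100N^2}.$$
Let $\mathcal E$ be the event that no such interval has this deviation. Under either law, $\Pr[\mathcal E]\ge0.99$.

Since $m^{2/3}\ge(L/\epsilon)^4$, we have $\zeta\le C\epsilon^2L^{-3/2}\le\min\{\epsilon/200,1/(270L)\}$. Both laws thus satisfy B.2.

**The lists are weakly monotone.** For $i\le r/2$, we have $a_i^z-a_r^z\ge1/(3L)$. When $r\ge m$, there are at least $r/3$ such indices, so (1) gives
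$$\mathbb Ep(r)-q_r\ge\frac1{135L}\ge2\zeta.$$
On $\mathcal E$, if $r_1\ge m$ and $r_2\ge r_1+m$, the mean label on $(r_1,r_2]$ is at most
$$q_{r_1}+\zeta\le\mathbb Ep(r_1)-\zeta\le p(r_1).$$
Hence $p(r_2)\le p(r_1)$. Also $p(r)\ge1/2-\zeta\ge0.49$ for $r\ge m$.

**The trends cannot be told apart.** Since $\sum_i\varphi(i)=R/2$, inequality (1) shows that the two values of $\mathbb Ep(2R)$ differ by at least $h/60=4\epsilon$. On $\mathcal E$, the realized $p(2R)$ is within $\zeta<\epsilon$ of its expectation. Comparing $\hat p(2R)$ with the midpoint therefore identifies $z$ with probability at least $2/3-0.01$ under each law. The two laws of $v_S$ must then have total variation distance greater than $0.3$.

However, $v_S$ is generated from $(a^z+X)_S$ by the same random mechanism for both values of $z$. By Lemma 2, the distance is at most $0.4h/\sigma\le0.2$, a contradiction. The two laws share $F$ and the law of $X$, so revealing these does not help.

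Thus $S$ has more than $n$ ranks in $(R,2R]$. Summing over the $\Omega(\log N)$ powers of two in $[m,N/2]$ completes the proof. ∎

### A.5 Proof of Lemma 3

Let $Y_j(t)$ be $2^{-j}$ times the sum of the labels in the first $t$ cells of scale $j$. Define $\bar Y_j(t)$ in the same way with $q$ in place of $v$.

**Good scales.** If the windows of a good scale are whole cells, then $|W_j(t)-Y_j(t)|\le3\eta$.

Otherwise the windows have length $\Delta$ and lie in $(\Delta,N]$. On each window, the means of $v$ and $q$ differ by at most $\eta$. The means of $q$ on a window and on its cell differ by at most the oscillation of $q$ on the cell, and these oscillations sum to at most 1. Hence
$$|W_j(t)-\bar Y_j(t)|\le5\eta,\qquad |Y_j(t)-\bar Y_j(t)|\le\eta.\tag{2}$$
The second bound follows directly from the event in B.2 and does not need the scale to be good. In either case, a good scale has $|W_j(t)-Y_j(t)|\le6\eta$.

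**The monotone fit.** Let $j$ be long, and let $s$ be the first scale of its run. For every $s'\ge j$, more than half of the scales in $[s,s']$ are good. By (2), the corresponding median is at most $\mu_s+5\eta\le\mu_j+6\eta$.

Likewise, let $s'$ be the last scale of the run. For every $s\le j$, the median on $[s,s']$ is at least $\mu_{s'}-5\eta\ge\mu_j-6\eta$. Therefore $|\hat\mu_j-\mu_j|\le6\eta$.

**Each scale.** If a long scale $j$ is not an anchor, then $j-1$ and $j+1$ lie in its run. Their fitted values differ by at most $13\eta$, so $j$ is flat. Every non-flat scale is thus an anchor or exceptional. It is good by (i) and (ii), so $|\hat Y_j(t)-Y_j(t)|\le6\eta$.

If $j$ is flat, then $\mu_{j-1}-\mu_{j+1}\le25\eta$. The interval $[\mu_{j+1},\mu_{j-1}]$ contains $\mu_j$ and every $q_i$ of scale $j$, so $|q_i-\hat\mu_j|\le31\eta$. The second bound in (2) gives $|\hat Y_j(t)-Y_j(t)|\le32\eta$.

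**Summing.** For $r$ in scale $j$, the incomplete cell contributes at most $\eta2^j$ labels. Hence
$$r\,|\hat p(r)-p(r)|\le32\eta\cdot2^{j+1}+\eta2^j\le65\eta r.\qquad∎$$

### A.6 Proof of Lemma 4

Choose all points independently and uniformly in their windows. Let $g_{j,\ell}$ be the Fourier transform of $w_{j,\ell}$ after its window has been translated to start at 0. Define
$$G_{j,I}(\theta,\psi)=\frac1M\sum_{\ell\in I}\chi(\ell\psi)g_{j,\ell}(\theta),\qquad T_j(\theta,\psi)=\sum_I|G_{j,I}(\theta,\psi)|^2 .$$
The windows of a scale are equally spaced, so $Z_j(\theta)=T_j(\theta,2^{j-b}\theta)$. The polynomial $T_j$ has degree at most $\Delta$ in $\theta$ and at most $M$ in $\psi$, regardless of $j$.

For fixed $(\theta,\psi)$, the variable $G_{j,I}$ is a sum of at most $\rho|I|$ independent centered terms of modulus at most $2/\lambda$. Integrating Hoeffding's tail bound for its real and imaginary parts gives
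$$\mathbb E\exp\big(c\lambda M|G_{j,I}|^2/|I|\big)\le2.$$
The weights $|I|/(M(b+1))$ sum to 1 over the dyadic intervals. By convexity,
$$\mathbb E\exp(\kappa T_j(\theta,\psi))\le2,\qquad\text{where }\kappa=\frac{c\lambda}{b+1}.$$

Let $T_j^*(\theta)$ be the maximum of $T_j(\theta,\psi)$ over $8M$ equally spaced values of $\psi$. Then $\mathbb E\exp(\kappa T_j^*(\theta))\le16M$. Different scales are independent. By Markov's inequality and a union bound, with probability at least $1/2$,
$$\kappa\sum_{j\in P}T_j^*(\theta)\le|P|\ln(16M)+\ln(16\Delta|\mathcal P|)\tag{3}$$
for all $P\in\mathcal P$ and all $\theta$ in a grid of $8\Delta$ equally spaced points. Fix multisets satisfying (3).

Now let $\theta_0$ be arbitrary, and freeze $\psi_j=2^{j-b}\theta_0$. Apply Bernstein's inequality first to $\theta\mapsto\sum_{j\in P}T_j(\theta,\psi_j)$, and then to each $\psi\mapsto T_j(\theta,\psi)$. For some grid point $\theta$, this gives
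$$\sum_{j\in P}Z_j(\theta_0)\le2\sum_{j\in P}T_j(\theta,\psi_j)\le4\sum_{j\in P}T_j^*(\theta).$$
The claim follows from (3), since $\ln(16M)=O(b)$ and $\ln(16\Delta|\mathcal P|)=O(H)$. ∎

### A.7 Proof of Lemma 5

Call a random sequence $\xi$ *dominated* if there is a measure $\nu$ of mass at most 1 such that $\mathbb E\langle w,\xi\rangle^2\le\int|\hat w|^2d\nu$ for every $w\in\mathbb R^N$.

Each prefix of $[M]$ is a disjoint union of at most $b$ dyadic intervals. Thus $A_j(\xi)^2\le b\sum_I\langle w_{j,I},\xi\rangle^2$. For dominated $\xi$, Lemma 4 gives
$$\mathbb E\sum_{j\in P}A_j(\xi)^2\le b\int\sum_{j\in P}Z_j\,d\nu\le V,\qquad V:=\frac{Cb^3(|P|+H)}\lambda.\tag{4}$$

We now reduce the labels to dominated sequences. Let $\pi_i=F(a_i+X_i)$. The variables $v_i-\pi_i$ are centered and uncorrelated, with variance at most 1. So $v-\pi$ is dominated, with $\nu$ equal to Lebesgue measure.

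Let $a_i'$ be the value of $a$ at the first rank of the cell containing $i$, and put $\pi_i'=F(a_i'+X_i)$. The oscillations of $a$ on the cells sum to at most 1, and $\|w_{j,\ell}\|_1\le2$. Since $F$ is 1-Lipschitz,
$$A_j(\pi-\pi')\le2/M=2\eta.$$

Take a Borel version of $F'$ with values in $[0,1]$. Then
$$\pi_i'=F(X_i)+\int_0^1\mathbf 1[u<a_i']\,F'(u+X_i)\,du.$$
For each $u$, the cells of a scale on which $a'>u$ form a prefix. Multiplying by this indicator therefore cannot increase $A_j$. As $A_j$ is a seminorm,
$$A_j(v)\le2\eta+A_j(v-\pi)+A_j(F(X))+\int_0^1A_j(F'(u+X))\,du.$$

The sequences $F(X)$ and $F'(u+X)$ are stationary and bounded by 1, so they are dominated by Herglotz's theorem. Minkowski's inequality and (4) give
$$\mathbb E\sum_{j\in P}(A_j(v)-2\eta)_+^2\le9V.$$
Each bad scale contributes more than $\eta^2$ to the sum. ∎

### A.8 Proof of Theorem 2

Let $\delta$ be a small absolute constant. Choose $\rho$ so that $\lambda=\Theta(b^3H/\eta^2)$ and the bound of Lemma 5 is at most $\delta(1+|P|/H)$.

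The exceptional scales form a member of $\mathcal P$ of size at most $H$. Condition (i) of Lemma 3 therefore fails with probability at most $2\delta$.

For each power of two $t<2L$, including $t=1$, let $P_t$ be the set of long scales at distance less than $t$ from an anchor. This set is not random, belongs to $\mathcal P$, and satisfies $|P_t|\le\min\{L,(4M+4)t\}$.

If (ii) fails on an interval whose length lies in $(t/2,t]$, then $P_t$ contains more than $t/4$ bad scales. By Markov's inequality, (ii) fails with probability at most
$$\sum_t\frac{4\delta}t\Big(1+\frac{|P_t|}H\Big)\le8\delta+\frac{4\delta}H\min\{2L,(4M+4)(\log L+2)\}=O(\delta).$$

For small enough $\delta$, both conditions and the event in B.2 hold together with probability at least $0.9$. Lemma 3 then bounds the error by $65\eta<\epsilon$. The number of annotations is at most $M+L\lambda$, which has the stated order. ∎

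### A.9 Proof of Proposition 2

Draw the points independently and uniformly, and condition on the labels. The scales are then bad independently. By the maximal form of Hoeffding's inequality, each is bad with probability at most $\gamma=2\exp(-18\lambda\eta^2)$. Lemma 3 allows $\rho$ to vary between scales.

On exceptional scales, take $\lambda=\Theta(\eta^{-2}\log\log(4\Delta))$ with a large constant. Condition (i) then fails with probability at most $0.01$.

An interval of $s$ long scales is at least half bad with probability at most $(2\sqrt\gamma)^s$. Hence (ii) fails with probability at most $(4M+4)\sum_{s\ge1}(2\sqrt\gamma)^s$. This is at most $0.01$ for a suitable $\lambda=\Theta(\eta^{-2}\log M)$. Lemma 3 gives the accuracy, and summing over scales gives the cost. ∎

### A.10 Proof of Corollary 2

Suppose a method uses $\beta$ random bits and at most $s$ annotations. The union of its possible annotation sets is a fixed design of size at most $2^\beta s$. Theorem 1 gives $2^\beta s=\Omega(L^2)$. If $s=O(L\log L)$, then $\beta\ge(1-o(1))\log L$.

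For sufficiency, we use the argument of Newman (1991). Start from the design $S$ of Theorem 2 with $\Delta=N$, which has $|S|=O(L^2)$. All scales are exceptional, so changing each $y_{j,\ell}$ by at most $\eta$ changes the output of Algorithm 1 by at most $2\eta$.

Subsample $O(\log L)$ points at random from each of the at most $ML$ multisets. For any labeling of $S$, all the means are preserved within $\eta$ with probability at least $0.99$. By Hoeffding's inequality and a union bound over the $2^{|S|}$ labelings, there is a family of $O(|S|)$ such subsamples of which at least $98\%$ succeed on each labeling. We may take its size to be a power of two.

Choosing a member of this family takes $O(\log L)$ bits and $O(L\log L)$ annotations. The error is at most $67\eta<\epsilon$ with probability at least $0.88$. ∎
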